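# Honest Confidence Bands for Conditional Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short valid error bars for a conditional expectation can be when the integrand is evaluated without noise and its smoothness is unknown. A band must cover on a given class of integrands and be short on a smoother subclass. We work on cubes, with known densities that are bounded above and below and smooth in the parameter. For a family of classes that includes isotropic Hölder and mixed Hölder–Sobolev balls, we find the optimal width up to logarithmic factors, in all dimensions and for all inner and outer sample sizes. We do so both for the independent nested samples used by conditional Bayesian quadrature and for the best sequential design with the same budget. In each case one band is optimal for all the subclasses at once. In contrast with nonparametric regression, honest bands can adapt over full Hölder balls, and we identify the exact range in which they do.

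## 1 Introduction

This paper asks how accurately a conditional expectation can be *known* after a finite computation. For $\mathcal X=[0,1]^d$, $\Theta=[0,1]^p$ and $f:\mathcal X\times\Theta\to\mathbb R$, the target is

$$I(\theta)=\int_{\mathcal X}f(x,\theta)\,p_\theta(x)\,dx .$$

Such functions arise in sensitivity analysis, option pricing and health economics, where evaluations of $f$ are often expensive. A typical method evaluates $f$ at $N$ points for each of $T$ parameter values, at a total cost of $n=NT$.

Conditional Bayesian quadrature (CBQ; Chen et al., 2024) was designed to exploit smoothness and to report its own uncertainty. Its convergence has been analysed, but two questions about the uncertainty remain. The first is whether error bars can be both valid and as small as the error. In the experiments of Chen et al. (2024), the credible intervals are overconfident at small sample sizes and underconfident at large ones. The second is whether error bars can respond to smoothness that was not assumed in advance. Fitting hyperparameters to the data is meant to achieve this, yet in nonparametric regression it is impossible (Low, 1997).

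We answer both questions for all methods, up to logarithms, under the assumptions stated in the abstract. Theorem 1 gives the optimal width for a pair of classes as an explicit formula. It has three consequences.

- **With a chosen design, honest bands adapt.** Suppose coverage is required on a Hölder ball of order $s_0\ge p$, and only the total cost $n$ is restricted. A band can attain the minimax estimation rate on a ball of order $s\ge s_0$ if and only if $s\le s_0+d/2$. For $s_0>p$ this costs no logarithmic factor.
- **Independent sampling removes this range.** With the samples used by CBQ, and $T$ at least a power of $n$, adaptation on the same scale is impossible for every $s>s_0$.
- **Smoothness in $x$ can be used without being assumed.** Suppose $f$ is known only to be bounded and $b$-smooth in $\theta$, and $N\ge T^{b/p-1}$. Independent samples then give a valid band that attains the minimax rate on each mixed Hölder–Sobolev ball with that $b$, up to any prescribed order in $x$.

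Section 2 reviews earlier work and defines the problem. Section 3 constructs the bands, Section 4 states the main theorem, and Section 5 evaluates it on standard classes. All proofs are in the supplementary material.

## 2 Background

### 2.1 Existing Guarantees for Conditional Expectations

**Regression-based methods.** CBQ estimates each $I(\theta_t)$ by Bayesian quadrature and smooths the results with a Gaussian process. For smoothness $a$ in $x$ and $b$ in $\theta$, Chen et al. (2024) bound its $L^2$ error by $N^{-a/d+\varepsilon}+T^{-1/4}$. Chen et al. (2025) obtain $N^{-a/d}+T^{-b/p}$, up to logarithms, for a close variant. Using either bound as an error bar requires the smoothness to be known.

**Multilevel methods.** Heinrich and Sindambiwe (1999) determined the randomised complexity of parametric integration against Lebesgue measure on $C^s$. For $s>p/2$ the optimal uniform error has order $n^{-(s+d/2)/(d+p)}\sqrt{\log n}$. Heinrich (2023) treats Sobolev classes. These results concern the error on one given class.

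**Other related work.** For a single integral, Kunsch and Rudolf (2019) give optimal confidence bounds under known smoothness. Hickernell et al. (2013) and Kunsch et al. (2019) give data-driven guarantees under moment conditions. Karvonen et al. (2020) study Gaussian process error bars for deterministic functions, and Zhu and Li (2026) prove coverage for Bayesian quadrature with noisy evaluations. Cheridito and Gersey (2023) assess the $L^2$ error of an approximate conditional expectation by simulation. We know of no earlier determination of the optimal width for conditional expectations of unknown smoothness.

### 2.2 Honest Confidence Bands

We consider two ways of collecting exact values of $f$.

- **Independent design (ind).** Draw $\theta_1,\dots,\theta_T$ independently from a density $q$. Then draw $x^t_1,\dots,x^t_N$ independently from $p_{\theta_t}$. We call $\theta_t$ with its $N$ points a *group*.
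- **Sequential design (seq).** Choose at most $n=NT$ points, with at most $T$ distinct parameter values. The choices may be random and may depend on earlier values of $f$.

A band consists of a function $\hat I$ and a radius $\hat R$. Fix $\delta\in(0,1/10]$ and classes $\mathcal F\subset\mathcal F_0$. As in Cai and Low (2004), we ask for coverage on the large class and short length on the small one:

$$\inf_{f\in\mathcal F_0}\Pr\big(\|\hat I-I\|_\infty\le\hat R\big)\ge1-\delta,\qquad \inf_{f\in\mathcal F}\Pr(\hat R\le w)\ge1-\delta. \tag{1}$$

The first property is called *honesty*. Let $W_{\rm ind}(\mathcal F,\mathcal F_0)$ and $W_{\rm seq}(\mathcal F,\mathcal F_0)$ be the infima of the attainable $w$.

We write $A\lessapprox B$ for $A\le C(\log en)^CB$, and $A\approx B$ when this holds in both directions. Up to a change of $\delta$, $W(\mathcal F,\mathcal F)$ is the minimax quantile of the estimation error on $\mathcal F$. We therefore say that *adaptation is possible* if $W(\mathcal F,\mathcal F_0)\approx W(\mathcal F,\mathcal F)$. In regression and density estimation this fails for Hölder balls of different orders, unless some functions are removed from the larger ball (Low, 1997; Giné and Nickl, 2010).

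### 2.3 Smoothness Profiles

Fix an integer $m\ge1$, the largest smoothness of interest, and a constant $\kappa\ge1$. A *profile* is a function $\omega:[1,\infty)^2\to(0,1]$ that is nonincreasing in each argument and satisfies

$$\omega(2u,2v)\ge\omega(u,v)/\kappa,\qquad \omega(1,v)\ge v^{-m/p}.$$

It records how much a function may oscillate on a grid with $u$ cells in $\mathcal X$ and $v$ cells in $\Theta$.

A *level-$j$ cell* is a dyadic cube of side $2^{-j}$. Let $P_j$ be the Lebesgue-orthogonal projection, acting on $x$, onto piecewise polynomials of degree less than $m$ on level-$j$ cells. Let $P'_k$ be its analogue in $\theta$, and put $P_{-1}=P'_{-1}=0$. Define

$$E_{j,k}=(1-P_{j-1})(1-P'_{k-1}),\qquad \|g\|_{(2)}=\sup_\theta\|g(\cdot,\theta)\|_{L^2(\mathcal X)},$$

$$\|g\|_{u,v}=\max_{|\mu|,|\nu|\le m}u^{-|\mu|/d}\,v^{-|\nu|/p}\,\|D_x^\mu D_\theta^\nu g\|_\infty .$$

Supremum norms are pointwise. Constants $c,C$ depend only on $d,p,m,\kappa,\delta$, and in Section 5 also on the balls considered.

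## 3 Methodology

The bands use the densities, a bound $\kappa$ on $|f|$, and a profile $\omega_0$ for $\mathcal F_0$. They do not use $\mathcal F$. The allowance for features that the sample misses is

$$H=\omega_0(1,T)+\sup_{1\le v\le T}\frac vn\,\omega_0\Big(\frac nv,v\Big). \tag{2}$$

For large constants $C_0,C_1,C_2$, chosen in that order, put $L=C_1\log(en)$, $\ell=C_0L^4$ and $\bar H=C_2L^{C_2}H$. If $T<\ell^2$, we report $0\pm\kappa$.

Write $v_k=2^{kp}$, and let $D$ be the dimension of the polynomials of degree less than $m$ on $\Theta$. The *median* of a list in a normed space is a member that is the centre of a smallest ball containing more than half of the list. Each median below is taken over $\lceil CL\rceil$ independent batches.

We estimate $I$ on a grid $\Gamma$ and then interpolate. To form $\Gamma$, take the first level with $v_k\ge T$ and place in each cell a scaled copy of a fixed unisolvent set for degree less than $2m$. Thus $|\Gamma|\le CT$.

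The first two stages take any independent design with $T\ge\ell$ groups. Let $k_*$ be the largest $k$ with $v_k\le T/\ell$. For $k\le k_*$, let $j_k$ be the largest integer for which $u_k=2^{j_kd}$ satisfies $u_kv_k\le NT/\ell$. Put $j_{k_*+1}=-1$ and $u_{k_*+1}=1$. We use the sparse-grid projection (Smolyak, 1963)

$$\mathcal P=\sum_{k=0}^{k_*}(P_{j_k}-P_{j_{k+1}})P'_k=\sum_{k=0}^{k_*}P_{j_k}(P'_k-P'_{k-1}).$$

- **Stage 1: Fit a surrogate.** For a function $g$ and a level-$k$ cell $J\subset\Theta$, expand $P_{j_k}P'_kg$ on $\mathcal X\times J$ in an orthonormal basis. Estimate each coefficient $\iint g\varphi$ by the batch average of $g\varphi/(qp_\theta)$. Take the median of the resulting functions in $\|\cdot\|_{(2)}$, apply $1-P_{j_{k+1}}$, and sum over $J$ and $k\le k_*$. Call the result $\hat{\mathcal P}g$. Starting from $\hat f=0$, repeat $\hat f\leftarrow\hat f+\hat{\mathcal P}(f-\hat f)$ with fresh batches $\lceil2L\rceil$ times. The batches share $\lfloor T/2\rfloor$ groups equally.

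- **Stage 2: Measure the residual.** Put $r=f-\hat f$ and $h_{k,\lambda}=\min\{r^2/\lambda^2,\,4Du_k\}$. Using the remaining groups, *accept* $\lambda$ if
$$\sum_{t:\,\theta_t\in J}\ \sum_{i=1}^Nh_{k,\lambda}(x^t_i,\theta_t)\le\frac{NT}{16\kappa^2v_k} \tag{3}$$
for every $k\le k_*$ and every level-$k$ cell $J$. Let $\hat\sigma$ be the smallest accepted member of $\{2^ie^{-L}:i=0,1,\dots\}$.

**The band for the independent design.** Run Stages 1 and 2 on half of the groups. For each other group form
$$Y_t=\int\hat f(x,\theta_t)p_{\theta_t}(x)\,dx+\frac1N\sum_{i=1}^Nr(x_i^t,\theta_t).$$
Report the radius
$$\hat R=\bar H+C_2\min_{k\le k_*}\Big\{\omega_0(1,v_k)+L^{3/2}\hat\sigma\sqrt{v_k/n}\Big\}. \tag{4}$$
At the minimising level, fit polynomials of degree less than $2m$ to the $Y_t$ by least squares, separately in each cell and batch. Take medians of the fitted values on $\Gamma$.

**The band for a chosen design.** Let $\Pi_k$ be piecewise interpolation in $\theta$, of degree less than $m$, at scaled copies of $D$ fixed nodes in the level-$k$ cells. Put $\Pi_{-1}=0$. On such a cell, with nodes $\vartheta$ and Lagrange polynomials $\Lambda_\vartheta$,
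$$(\Pi_k-\Pi_{k-1})f(x,\theta)=\sum_\vartheta\Lambda_\vartheta(\theta)\,g_{k,\vartheta}(x),\qquad g_{k,\vartheta}=(f-\Pi_{k-1}f)(\cdot,\vartheta). \tag{5}$$

Use the levels with $v_k\le T/\ell^2$, and put $M_k=\lfloor n/(\ell v_k)\rfloor$. Run Stages 1 and 2 on each $g_{k,\vartheta}$, with $M_k$ groups of one uniform point and a uniform dummy parameter. Fixing the dummy parameter gives a surrogate $\hat g$ and a number $\hat\sigma_{k,\vartheta}$.

Estimate $\int g_{k,\vartheta}p_\theta$ by $\int\hat gp_\theta$ plus the median of batch averages of $(g_{k,\vartheta}-\hat g)p_\theta$, using $M_k$ new uniform points. Combine these estimates according to (5), sum over $k$, and report
$$\hat R=\bar H+C_2L^{3/2}\sum_kM_k^{-1/2}\max_\vartheta\hat\sigma_{k,\vartheta}. \tag{6}$$

Several ingredients are established. Iterated Monte Carlo projection follows Wasilkowski and Woźniakowski (2007) and Krieg (2019), and the median follows Nemirovski and Yudin (1983). The correction in $Y_t$ is a control functional (Oates et al., 2017). The decomposition (5) is that of Heinrich and Sindambiwe (1999). Adding an observed variance term to a prior range term is the idea behind empirical Bernstein bounds (Maurer and Pontil, 2009).

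## 4 Theoretical Results

**Theorem 1.** *Let $\mathcal F\subset\mathcal F_0$ be classes of bounded Borel functions, with $\mathcal F_0$ convex, and let $\omega\le\omega_0$ be profiles. Assume:*

- **A1** *The densities are known, $\kappa^{-1}\le q(\theta),p_\theta(x)\le\kappa$, and $|D_\theta^\nu p_\theta(x)|\le\kappa$ for $|\nu|\le m$.*
- **A2** *For all $j,k\ge0$, we have $\|E_{j,k}f\|_\infty\le\kappa\,\omega_0(2^{jd},2^{kp})$ on $\mathcal F_0$ and $\|E_{j,k}f\|_{(2)}\le\kappa\,\omega(2^{jd},2^{kp})$ on $\mathcal F$.*
- **A3** *Let $g\in C^{2m}$ and $u,v\ge1$. If $\|g\|_{u,v}\le\omega(u,v)/\kappa$, then $g\in\mathcal F$. If $\|g\|_{u,v}\le\omega_0(u,v)/\kappa$ and $g$ vanishes for $x$ outside a cube of volume $1/u$, then $g\in\mathcal F_0$.*

*Let $H$ be as in (2) and $\sigma=\sup_{1\le v\le T}\omega(n/v,v)$. Then, for all $N,T\ge1$,*

$$W_{\rm seq}(\mathcal F,\mathcal F_0)\approx H+\sup_{1\le v\le T}\sqrt{\frac vn}\;\omega\Big(\frac nv,v\Big), \tag{7}$$

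$$W_{\rm ind}(\mathcal F,\mathcal F_0)\approx H+\sup_{1\le v\le T}\min\Big\{\omega_0(1,v),\ \sigma\sqrt{\frac vn}\Big\}. \tag{8}$$

*The bands of Section 3 attain these widths for all such $\mathcal F$ simultaneously, and their points can be drawn before $f$ is evaluated. The lower bounds remain true if the radius may depend on $\theta$ and both properties in (1) are required only at each fixed $\theta$.*

The main step in the upper bounds is Lemma 4. It shows that, at *every* parameter value, the residual splits into a part whose $L^2$ norm is controlled by $\hat\sigma$ and a part whose $L^1$ norm is controlled by $H$. The main step in the lower bounds is Lemma 7. It shows that a smooth Gaussian field can imitate a narrow bump in $\theta$ at all the sample points, even though the values are exact and some points nearly coincide.

We comment briefly on the assumptions. A1 is similar to the density condition of Chen et al. (2024). As in Bayesian quadrature, integrals of the surrogate are taken to be available. A2 is used only for upper bounds, and A3 only for lower bounds. Together they say that the profiles describe the classes accurately. The large class is measured in the supremum norm because narrow spikes determine what a sample can miss. The small class is measured in $L^2$ because variance determines the error of an average.

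The two formulas explain the effect of the design. The term $H$ is the largest contribution to $I$ of a bump that the sample is unlikely to touch. With a chosen design this is the only price of honesty, since the other term in (7) involves $\mathcal F$ alone. With independent samples, the unresolved part of $f$ acts as regression noise of size $\sigma$. Bumps from the *large* class can hide in that noise, so $\omega_0$ appears a second time in (8). The differences in (5) avoid this by using the same $x$ at neighbouring parameter values.

## 5 Examples

**Isotropic smoothness.** Balls of the Hölder space $C^s(\mathcal X\times\Theta)$ have the profile $\min\{u^{-s/d},v^{-s/p}\}$.

**Corollary 1.** *Assume A1. Let $\mathcal F\subset\mathcal F_0$ be centred balls of $C^s$ and $C^{s_0}$, with $0<s_0\le s\le m$.*

*(i) For sequential designs with $T=n$,*
$$W_{\rm seq}\approx n^{-\min\left\{\frac{s+d/2}{d+p},\ \frac{s_0+d}{d+p},\ \frac{s_0}p\right\}}.$$
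*Adaptation is possible if and only if $s-s_0\le d\,\big(\min\{s_0/p,1\}-\tfrac12\big)_+$.*

*(ii) For the independent design with $T\ge n^\epsilon$, where $\epsilon>0$ is fixed, adaptation is possible only if $s=s_0$.*

When $s_0>p$, a simpler band reaches the rate of Heinrich and Sindambiwe (1999), including its logarithm.

**Theorem 2.** *Assume A1, $s_0>p$ and $s_0+d/2\le m$. For $n\ge2$ there is a band using at most $n$ evaluations that is honest on the unit ball of $C^{s_0}$. For every $s\in[s_0,s_0+d/2]$ and every $f$ in the unit ball of $C^s$, it satisfies surely*
$$\hat R\le C\,n^{-(s+d/2)/(d+p)}\sqrt{\log n}.$$

**Mixed smoothness.** A *mixed ball of order $(a,b)$*, with $0<b\le m$, is a centred ball of $C^b(\Theta;X^a)$. Here $X^a$ is either $C^a(\mathcal X)$ with $0\le a\le m$, or $W^{a,2}(\mathcal X)$ with $d/2<a\le m$. We let $C^0$ mean all bounded Borel functions. The Sobolev case is the type of class used by Chen et al. (2024, 2025).

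**Corollary 2.** *Assume A1. Let $\mathcal F\subset\mathcal F_0$ be mixed balls of orders $(a,b)$ and $(a_0,b_0)$, with $a\ge a_0$ and $b\ge b_0$. Put $\alpha=a/d$ and $\beta=b_0/p$. Put $\gamma=a_0/d+1$ if $\mathcal F_0$ is of Hölder type, and $\gamma=a_0/d+1/2$ if it is of Sobolev type. Then*
$$W_{\rm ind}\approx T^{-\beta}+n^{-\gamma}+n^{-\frac{(2\alpha+1)\beta}{2\beta+1}},\qquad W_{\rm seq}\approx T^{-\beta}+n^{-\gamma}+n^{-\alpha-1/2}.$$
*If $b=b_0$ and $T\asymp n^\tau$, adaptation from independent samples is possible if and only if*
$$\min\Big\{\tau\beta,\ \frac{(2\alpha+1)\beta}{2\beta+1}\Big\}\le\gamma .$$

Extra smoothness in $\theta$ does not improve either rate. Extra smoothness in $x$ does, until the width reaches $T^{-\beta}+n^{-\gamma}$. For $a_0=0$ we have $\gamma=1$, and the term $1/n$ is harmless once $N\ge T^{\beta-1}$. This is the third claim of the introduction.

**Consequences for CBQ.** The lower bounds apply to pointwise credible intervals, whatever kernels and hyperparameters are fitted. Intervals that are shorter than (8) by a power of $n$ on $\mathcal F$ must undercover somewhere on $\mathcal F_0$.

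In the other direction, consider CBQ with a fixed bounded kernel $k_\Theta$ and second-stage regulariser $\lambda_\Theta$. In feature space, its posterior precision is the identity plus $T$ terms of norm at most $\|k_\Theta\|_\infty/\lambda_\Theta$. Its posterior variance is therefore at least $k_\Theta(\theta,\theta)/(1+T\|k_\Theta\|_\infty/\lambda_\Theta)$. If $\lambda_\Theta$ is bounded below, the intervals have width at least of order $T^{-1/2}$. For $\alpha,\beta>1/2$, Corollary 2 shows that this is too wide by a power of $T$, which is consistent with the reported underconfidence.

## 6 Conclusions

Under A1–A3, we have found the optimal width of honest error bars for conditional expectations, up to logarithms. Smoothness in the integration variable appears as a small residual, which the data can confirm down to the level $H$. Whether this permits adaptation on the isotropic scale depends on how inner points are shared across parameter values.

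Our constants are not tuned for practice, and we count only evaluations of $f$. The exact logarithms in Theorem 1, confidence balls in $L^2$, and unbounded domains are not treated here.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU* 4.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Chen, Z., Naslidnyk, M., Gretton, A. and Briol, F.-X. (2024). Conditional Bayesian quadrature. *UAI*.

Chen, Z., Naslidnyk, M. and Briol, F.-X. (2025). Nested expectations with kernel quadrature. *ICML*. arXiv:2502.18284.

Cheridito, P. and Gersey, B. (2023). Computation of conditional expectations with guarantees. *J. Sci. Comput.* 95.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.

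Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity* 15.

Hickernell, F. J., Jiang, L., Liu, Y. and Owen, A. B. (2013). Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. *Monte Carlo and Quasi-Monte Carlo Methods 2012*.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.* 8.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.

Kunsch, R. J., Novak, E. and Rudolf, D. (2019). Solvable integration problems and optimal sample size selection. *J. Complexity* 53.

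Kunsch, R. J. and Rudolf, D. (2019). Optimal confidence for Monte Carlo integration of smooth functions. *Adv. Comput. Math.* 45.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Wasilkowski, G. W. and Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* 76.

Zhu, H. and Li, C. (2026). Scalable Bayesian quadrature via operator-adapted features. arXiv:2610.38212.

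---

# Supplementary Material

Appendix A proves the upper bounds in Theorem 1, and Appendix B the lower bounds. Appendix C proves the results of Section 5. We use throughout that changing the arguments of a profile by a factor $L^C$ changes its value by at most a power of $L$.

## A Upper Bounds

### A.1 Auxiliary Results

We use two standard facts.

**(M)** Suppose that each of $K$ independent estimates is within $t$ of a target with probability at least $0.9$. Then their median is within $3t$ with probability at least $1-e^{-cK}$. Indeed, Hoeffding's inequality puts a majority within $t$, and any two majorities intersect.

**(R)** If $G$ occupies at least half the volume of a cube $J$, then $\sup_J|\pi|\le C\sup_G|\pi|$ for all polynomials $\pi$ of degree less than $m$. This is the multivariate Remez inequality (Brudnyi and Ganzburg, 1973).

**Lemma 1.** *For $f\in\mathcal F_0$, on each level-$k$ cell $I$ is uniformly within $C\omega_0(1,v_k)$ of a polynomial of degree less than $2m$.*

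*Proof.* By A2, $|f|\le\kappa$ and $|f-P'_kf|\le\kappa\omega_0(1,v_k)$. By A1, $p_\theta(x)$ differs from its Taylor polynomial in $\theta$ of degree $m-1$ by at most $Cv_k^{-m/p}\le C\omega_0(1,v_k)$. Multiply the two approximations and integrate in $x$. ∎

Consequently, errors of at most $R$ on $\Gamma$ give a uniform error of at most $C(R+\omega_0(1,T))$ after interpolation.

In Sections A.2 and A.3, $f$ is any bounded Borel function, $T\ge\ell$ and $L\ge\log(eNT)$. In particular, $k_*+1\le2L$. Define
$$e_k=(1-P_{j_k})(1-P'_{k-1})f,\qquad S=\sum_{k=0}^{k_*+1}\|e_k\|_{(2)},\qquad B=\sum_{k=0}^{k_*+1}\frac{\|e_k\|_\infty}{u_k}.$$

### A.2 Stage 1 Bounds

**Lemma 2.** *The surrogate satisfies $\mathcal P\hat f=\hat f$. With probability at least $1-e^{-L}$,*
$$\|f-\hat f\|_{(2)}\le CS+e^{-L}\|f\|_\infty .$$

*Proof.* The operator $\mathcal P$ is a sum of mutually orthogonal projections, and $\hat{\mathcal P}$ takes values in its range. This gives the first claim. Moreover,
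$$f-\mathcal Pf=\sum_{k\le k_*}P'_ke_k+e_{k_*+1}.$$
By Minkowski's inequality the $P'_k$ are uniformly bounded in $\|\cdot\|_{(2)}$. Hence $\|f-\mathcal Pf\|_{(2)}\le CS$.

Fix $g$, $k$ and $J$. Take a product orthonormal basis $\varphi_a(x)\chi_b(\theta)$. It satisfies $\sum_a\varphi_a^2\le Cu_k$ and $\sum_b\chi_b^2\le Cv_k1_J$. Consider the coefficient estimates from one group. Their conditional variances given $\theta_t$ have expected sum at most $C(u_k/N)\|g\|_{(2)}^2$. By Bessel's inequality, their squared conditional means have expected sum at most $C\|g\|_{(2)}^2$.

Every function $h$ in the span of this basis satisfies $\|h\|_{(2)}^2\le Cv_k\|h\|_{L^2}^2$. A batch has $T'\ge cT/L^2$ groups and its estimate is unbiased. Its mean squared error in $\|\cdot\|_{(2)}$ is therefore at most
$$C\Big(\frac{u_kv_k}{NT'}+\frac{v_k}{T'}\Big)\|g\|_{(2)}^2\le\frac{CL^2}{\ell}\|g\|_{(2)}^2 .$$

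Apply Markov's inequality, (M), and a union bound over the at most $2T$ cells. Then sum over the levels. For large $C_0$ this gives $\|\hat{\mathcal P}g-\mathcal Pg\|_{(2)}\le\frac12\|g\|_{(2)}$ with probability at least $1-e^{-3L}$.

An update replaces the residual $g=f-\hat f$ by $(f-\mathcal Pf)+(\mathcal Pg-\hat{\mathcal P}g)$. Its batches are independent of $g$. Iterating $\lceil2L\rceil$ times proves the bound. ∎

### A.3 Stage 2 Bounds

We condition on Stage 1, so that $r$ is fixed. For a level-$k$ cell $J$, put
$$G_J=\Big\{\theta\in J:\int h_{k,\lambda}(x,\theta)\,dx\le1\Big\}.$$
Call $\lambda$ *adequate* if $|G_J|\ge|J|/2$ for all cells of all levels $k\le k_*$. Adequacy and acceptance are both preserved when $\lambda$ increases, and both hold for large $\lambda$.

**Lemma 3.** *With probability at least $1-e^{-L}$, $\hat\sigma$ is adequate and $\hat\sigma\le16\kappa^2\|r\|_{(2)}+e^{-L}$.*

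*Proof.* Given the parameters, the summands in (3) are independent and lie in $[0,4Du_k]$. Also $T/v_k\ge\ell$ and $NT/(u_kv_k)\ge\ell$. Each use of Chernoff's inequality below therefore fails with probability at most $e^{-c\ell}$.

Let $\lambda$ be the largest inadequate candidate, if there is one, and let $J$ be a cell with $|G_J|<|J|/2$. By Chernoff's inequality, at least $T/(8\kappa v_k)$ of the parameters fall in $J\setminus G_J$. The left side of (3) then has conditional mean at least $NT/(8\kappa^2v_k)$, which is twice the threshold. A second application shows that $\lambda$ is rejected. So are all smaller candidates, and $\hat\sigma$ is adequate.

Now let $\lambda$ be the smallest candidate with $\lambda\ge8\kappa^2\|r\|_{(2)}$. By Chernoff's inequality, each level-$k$ cell receives at most $2\kappa T/v_k$ parameters. The conditional mean in (3) is then at most $2\kappa^2NT\|r\|_{(2)}^2/(\lambda^2v_k)$, which is at most half the threshold. Chernoff's inequality and a union bound over cells show that $\lambda$ is accepted. ∎

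Adequacy concerns truncated residuals on half of each cell. The next lemma removes both restrictions.

**Lemma 4.** *If $\lambda$ is adequate, then for every $\theta\in\Theta$ we can write $r(\cdot,\theta)=r_1+r_2$ with*
$$\|r_1\|_{L^2}\le CL\lambda,\qquad\|r_2\|_{L^1}\le CB .$$

*Proof.* In each cell $J$ of level at most $k_*$, choose $D$ nodes in $G_J$ whose Vandermonde determinant is, in absolute value, at least half its supremum over $G_J^D$. By Cramer's rule, their Lagrange polynomials are bounded by $2$ on $G_J$. By (R), they are bounded by $C$ on $J$.

Let $\tilde\Pi_k$ be interpolation in $\theta$ at the level-$k$ nodes. Put $\tilde\Pi_{-1}=0$, and let $\tilde\Pi_{k_*+1}$ be the identity. Then
$$r=\sum_{k=0}^{k_*+1}\Delta_k,\qquad \Delta_k=(\tilde\Pi_k-\tilde\Pi_{k-1})r .$$

The operator $\tilde\Pi_k-\tilde\Pi_{k-1}$ annihilates the range of $P'_{k-1}$ and commutes with $P_{j_k}$. Since $j_k$ is nonincreasing and $\hat f=\mathcal P\hat f$, we have $(1-P_{j_k})(1-P'_{k-1})\hat f=0$. Hence
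$$\|(1-P_{j_k})\Delta_k\|_\infty=\|(\tilde\Pi_k-\tilde\Pi_{k-1})e_k\|_\infty\le C\|e_k\|_\infty. \tag{9}$$
For $k=k_*+1$ this bounds $\Delta_k$ itself, and we assign that term to $r_2$.

Fix $\theta$ and $k\le k_*$. The function $\Delta_k(\cdot,\theta)$ is a combination, with bounded coefficients, of $r(\cdot,\vartheta)$ for at most $2D$ nodes $\vartheta$ of levels $k$ and $k-1$. Since $h_{k,\lambda}\le h_{k-1,\lambda}$, each of these nodes satisfies $\int h_{k,\lambda}(x,\vartheta)\,dx\le1$.

Let $U$ be the set of $x$ for which $r(x,\vartheta)^2>4Du_k\lambda^2$ at one of the nodes. By Markov's inequality, $|U|\le1/(2u_k)$. Outside $U$ the truncation is inactive, so
$$\|\Delta_k1_{U^c}\|_{L^2}\le C\lambda,\qquad|\Delta_k|\le C\lambda\sqrt{u_k}\quad\text{on }U^c .$$

The set $U$ covers at most half of any level-$j_k$ cell of $\mathcal X$. Apply (R) to the polynomial $P_{j_k}\Delta_k$ on each such cell, and use (9). This gives $|\Delta_k|\le C\lambda\sqrt{u_k}+C\|e_k\|_\infty$ for all $x$.

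Thus $\Delta_k1_U$ is the sum of two functions supported on $U$, bounded by $C\lambda\sqrt{u_k}$ and by $C\|e_k\|_\infty$. The first has $L^2$ norm at most $C\lambda$. The second has $L^1$ norm at most $C\|e_k\|_\infty/u_k$. Summing over $k$ completes the proof. ∎

We use Lemma 4 as follows. Take at most $CM$ independent points $x_i$ with densities bounded by $\kappa$, fixed parameters $\theta_i$, and weight functions with $|w_i|\le C/M$. Put $V=\sum_iw_i(x_i)r(x_i,\theta_i)$. Bound the contribution of $r_1$ by its standard deviation and that of $r_2$ by twice its mean absolute value. When $\hat\sigma$ is adequate, this gives
$$\mathbb E|V-\mathbb EV|\le C\big(L\hat\sigma M^{-1/2}+B\big). \tag{10}$$

### A.4 Proof of the Upper Bounds in Theorem 1

If $T<\ell^2$, then $H\ge T^{-m/p}\gtrapprox1$ and the trivial band suffices. Otherwise, choose $C_1$ so large that $e^{-L}\le n^{-m/p}\le H$, and that a union of $Cn^2$ events of probability $e^{-L}$ has probability at most $\delta$.

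**Independent design.** By A2, $B\lessapprox H$ on $\mathcal F_0$, and $S\lessapprox\sigma+\omega(1,T)$ on $\mathcal F$. Condition on Stages 1 and 2, which fixes the level $k$ in (4). Then $\mathbb E[Y_t\mid\theta_t]=I(\theta_t)$.

Fix $\theta\in\Gamma$, its level-$k$ cell $J$, and a batch of $T'\asymp T/L$ groups. Let $\pi$ be the vector of monomials of degree less than $2m$, rescaled to $J$. The Gram matrix $(v_k/T')\sum_{\theta_t\in J}\pi(\theta_t)\pi(\theta_t)^\top$ has expectation at least $c$ times the identity. Its entries have variance at most $Cv_k/T'\le CL/\ell$.

By Chebyshev's inequality, with probability at least $0.95$ the fitted value is $\sum_tw_tY_t$, with at most $CT'/v_k$ terms and $|w_t|\le Cv_k/T'$. These weights reproduce polynomials, so Lemma 1 bounds the conditional bias by $C\omega_0(1,v_k)$. Apply (10) with $M=NT'/v_k$, and then Markov's inequality. With probability at least $0.9$, the error is at most
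$$C\big\{\omega_0(1,v_k)+L^{3/2}\hat\sigma\sqrt{v_k/n}+B\big\}.$$
Honesty follows from (M), a union bound over $\Gamma$, and interpolation.

For $f\in\mathcal F$, Lemmas 2 and 3 give $\hat\sigma\lessapprox\sigma+H$. Since $v_k\le n$,
$$\hat R\lessapprox H+\min_{k\le k_*}\big\{\omega_0(1,v_k)+\sigma\sqrt{v_k/n}\big\}.$$
Take the first $k$ at which the second summand is at least the first. If there is none, the minimum is at most $2\omega_0(1,v_{k_*})\lessapprox H$. Otherwise $k\ge1$, because $\omega_0(1,1)=1$ and $n>1$. The minimum is then at most $C\sigma\sqrt{v_{k-1}/n}$, and $\sigma\sqrt{v_{k-1}/n}<\omega_0(1,v_{k-1})$. This proves the upper bound in (8).

**Chosen design.** One value of $g_{k,\vartheta}$ costs at most $D+1$ values of $f$. The total cost is at most $C\sum_kv_kM_k\le CLn/\ell\le n$. At most $CT/\ell^2\le T$ parameter values are used. Also $M_k\ge\ell$, so Lemmas 2–4 apply to each $g_{k,\vartheta}$.

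Since $1-\Pi_{k-1}=(1-\Pi_{k-1})(1-P'_{k-1})$, A2 gives, for all $j\ge0$,
$$\begin{aligned}\|(1-P_{j-1})g_{k,\vartheta}\|_\infty&\le C\omega_0(2^{jd},v_k)&&\text{on }\mathcal F_0,\\ \|(1-P_{j-1})g_{k,\vartheta}\|_{L^2}&\le C\omega(2^{jd},v_k)&&\text{on }\mathcal F .\end{aligned} \tag{11}$$

The function $g_{k,\vartheta}$ does not depend on the dummy parameter, so only the first terms of its sums $S$ and $B$ are nonzero. Its resolution satisfies $u_0\approx n/v_k$. Hence $B\lessapprox H$ on $\mathcal F_0$, and $\hat\sigma_{k,\vartheta}\lessapprox\omega(n/v_k,v_k)+H$ on $\mathcal F$.

By (10), (M) and a union bound, all the integrals $\int g_{k,\vartheta}p_\theta$ with $\theta\in\Gamma$ are estimated within $C(L^{3/2}\hat\sigma_{k,\vartheta}M_k^{-1/2}+B)$. If $k^\circ$ is the last level used, then $\|f-\Pi_{k^\circ}f\|_\infty\le C\omega_0(1,v_{k^\circ})\lessapprox H$. Summing (5) over levels and interpolating shows that (6) is honest. The bound on $\hat\sigma_{k,\vartheta}$ gives the upper bound in (7). ∎

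## B Lower Bounds

Fix a procedure that returns an interval for each $\theta$. Assume, for each fixed $\theta$, that the interval contains $I(\theta)$ with probability at least $0.9$ on $\mathcal F_0$, and has radius at most $w$ with probability at least $0.9$ on $\mathcal F$. We write $I_f$ when the integrand needs to be specified.

### B.1 Bounds for Every Design

These two lemmas use the method of Bakhvalov (1959). They hold for sequential designs, and hence for the independent design.

Divide $\mathcal X$ into $u$ equal cubes and $\Theta$ into $v$ equal cubes. Rounding $u$ and $v$ up to perfect powers affects only constants. Let $\psi_i(x)$ and $\chi_l(\theta)$ be scaled copies of fixed smooth nonnegative bumps, supported inside these cubes and equal to $1$ at their centres. Let $\theta_l^\circ$ be the centre of the $l$th cube of $\Theta$.

**Lemma 5.** $w\ge cH$.

*Proof.* Suppose $uv\ge10n$ or $v\ge10T$. Choose $(i,l)$ uniformly, and put $h=c\,\omega_0(u,v)\psi_i\chi_l$. By A3, $h\in\mathcal F_0$ and $0\in\mathcal F$. By A1, $I_h(\theta_l^\circ)\ge c\,\omega_0(u,v)/u$.

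Run the procedure on $0$ and on $h$ with the same randomness. With probability at least $0.9$, the run on $0$ avoids the support of $h$, and the two runs coincide. With probability at least $0.6$, their common interval at $\theta_l^\circ$ has radius at most $w$ and contains both $0$ and $I_h(\theta_l^\circ)$. Therefore $w\ge c\,\omega_0(u,v)/u$. The choices $u\asymp n/v$ and $(u,v)\asymp(1,T)$ give the two terms of $H$. ∎

**Lemma 6.** *For $1\le v\le T$, we have $w\ge c\sqrt{v/n}\,\omega(n/v,v)$.*

*Proof.* Take $u\asymp n/v$ with $u\ge200n/v$. For independent random signs $\xi_{il}$, the function $f=c\,\omega(u,v)\sum_{i,l}\xi_{il}\psi_i\chi_l$ belongs to $\mathcal F$. Choose $l$ uniformly and independently of the run. By Markov's inequality, with probability at least $0.9$ at most half of the $u$ cells $(i,l)$ are sampled.

Condition on $l$, the run, and the signs of the sampled cells. The other signs remain independent and uniform. On the event above, $I_f(\theta_l^\circ)$ is a known number plus at least $u/2$ random signs, with coefficients at least $a=c\,\omega(u,v)/u$.

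A sum of $K$ such terms lies in an open interval of length $2a$ with probability at most $K^{-1/2}$ (Erdős, 1945). Coverage and short length therefore imply $0.7\le(2+w/a)\sqrt{2/u}$. Since $u\ge200$, this gives $w\ge ca\sqrt u$. ∎

Lemmas 5 and 6 prove the lower bound in (7).

### B.2 Imitating a Bump at Independent Samples

In this section $L=\log(en)$. Fix $1\le\bar v\le v\le T$ and a point $\theta^*\in\Theta$, and put $\bar u=C_3L^2n/\bar v$ for a large constant $C_3$. We use the coordinates
$$y=\bar u^{1/d}x,\qquad\tau=\bar v^{1/p}(\theta-\theta^*).$$
Let $h(\theta)=\chi(v^{1/p}(\theta-\theta^*))$, where $\chi$ is smooth, supported in the unit ball, and satisfies $0\le\chi\le1=\chi(0)$. Put $M=2m+d+p$.

**Lemma 7.** *With probability at least $0.9$ over the independent design, there is a function $g(y,\tau)$ that agrees with $h$ at all $n$ sample points and satisfies*
$$\|g\|^2_{W^{M,2}(\mathbb R^{d+p})}\le Cn/v .$$

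*Proof.* **Localisation.** For $a\in\mathbb Z^d$, let $Q_a=(a+(-1,1)^d)\times(-2,2)^p$. Take a smooth partition of unity $\phi(y-a)$ with $\phi$ supported in $(-1,1)^d$. Take a smooth $\zeta(\tau)$ supported in $(-2,2)^p$ and equal to $1$ on $[-1,1]^p$. Since $v\ge\bar v$, we have $\zeta h=h$.

Let $\pi_a$ be a polynomial that agrees with $h$ at the sample points in $Q_a$, with $\pi_a=0$ if there are none. Then $g=\sum_a\phi(y-a)\zeta(\tau)\pi_a$ agrees with $h$ at all sample points. The boxes have bounded overlap, so
$$\|g\|_{W^{M,2}}^2\le C\sum_a\|\pi_a\|_a^2,\qquad\|\pi\|_a=\sum_{|\mu|\le M}\frac1{\mu!}\sup_{Q_a}|D^\mu\pi| .$$
The norm $\|\cdot\|_a$ is submultiplicative.

**Two interpolants.** Write $y_z$ for the first $y$-coordinate of a sample point $z$, and $\tau_t$ for the first $\tau$-coordinate of group $t$. Put $\epsilon=1/(40\kappa n^2)$ and $\Phi(s)=5/\max\{|s|,\epsilon\}$. By a union bound, with probability at least $0.95$ the $y_z$ are $\epsilon$-separated and so are the $\tau_t$.

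On this event, Lagrange interpolation in the first $y$-coordinate gives a choice of $\pi_a$ with norm at most
$$X_a=\sum_{z\in Q_a}h(z)\prod_{z'\in Q_a,\ z'\ne z}\Phi(y_{z'}-y_z).$$
Because $h$ is constant within a group, we can also interpolate in the first $\tau$-coordinate. Let $\mathcal T_a$ be the set of groups with a point in $Q_a$. This second choice has norm at most
$$X'_a=\sum_{t'\in\mathcal T_a}\ \prod_{t''\in\mathcal T_a,\ t''\ne t'}\Phi(\tau_{t''}-\tau_{t'}).$$
Taking the better choice gives $\|\pi_a\|_a^2\le X_aX_a'$. Each inverse distance appears only to the first power in this product, and $\int_{-4}^4\Phi\le CL$.

**The expectation of the product.** Expand $X_aX'_a$ as a sum over a point $z$, in group $t$ say, and a group $t'$. Condition on $z$ and $\theta_{t'}$. The corresponding term then factorises over groups.

Given its parameter, each point has $y$-density at most $\kappa/\bar u$. For any group, consider the product of $\Phi(y_{z'}-y_z)$ over its points $z'\ne z$ in $Q_a$. Summing over the subset of points that fall in $Q_a$ bounds its conditional expectation by
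$$(1+CL/\bar u)^N\le e^\eta,\qquad \eta=CLN/\bar u\le1 .$$
The nonempty subsets contribute at most $e^\eta-1\le2\eta$.

The $\tau$-density is at most $\kappa/\bar v$. So requiring a group other than $t$ to meet $Q_a$, and integrating one factor $\Phi$ over its parameter, contributes at most
$$\eta'=2\eta\cdot\frac{CL}{\bar v}\le\frac1T .$$
The bounds on $\eta$ and $\eta'$ hold for large $C_3$, using $\bar v\le T$.

Each group other than $t$ and $t'$ thus contributes a factor at most $1+\eta'$. The other points of group $t$ contribute at most $e^\eta$. If $t'\ne t$, then group $t'$, together with the factor $\Phi(\tau_t-\tau_{t'})$, contributes at most $\eta'$ after integration over $\theta_{t'}$. Finally, $\mathbb E[h(z)1\{z\in Q_a\}]\le C/(\bar uv)$. Summing over $z$ and $t'$ gives
$$\mathbb E[X_aX'_a]\le n\,\frac{C}{\bar uv}\,e^\eta(1+\eta')^T(1+T\eta')\le\frac{Cn}{\bar uv}.$$
At most $C\bar u$ boxes meet the domain. Markov's inequality completes the proof. ∎

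### B.3 Proof of the Lower Bound in (8)

Choose $\bar v\in[1,T]$ with $\omega(n/\bar v,\bar v)\ge\sigma/2$. By Lemma 6,
$$w\ge c\,\sigma\sqrt{\bar v/n}. \tag{12}$$
This covers all $v\le\bar v$ in (8), and Lemma 5 covers $H$. Fix $v\in[\bar v,T]$ and use the notation of Section B.2.

Let $Z(y,\tau)$ be a centred stationary Matérn field whose reproducing kernel Hilbert space is $W^{M,2}(\mathbb R^{d+p})$, independent of the design. Its paths are $C^{2m}$ and its covariance decays exponentially. By Fernique's theorem, its $C^{2m}$ norm on a unit cube has Gaussian tails. The rescaled domain is covered by $C\bar u\bar v\le CL^2n$ unit cubes. Hence, as a function of $(x,\theta)$, the field satisfies $\|Z\|_{\bar u,\bar v}\le C\sqrt L$ with probability at least $0.95$.

With small constants $c$, put
$$\lambda=\frac{c\,\omega(\bar u,\bar v)}{\sqrt L},\qquad \rho=c\min\big\{\omega_0(1,v),\ \lambda\sqrt{v/n}\big\},\qquad f_0=\lambda Z,\qquad f_1=f_0+\rho h .$$
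Then $\lambda\le\sigma$ and $\lambda\approx\sigma$. We need three facts.

1. *Membership.* By A3, with probability at least $0.95$ both $f_0$ and $2f_0$ belong to $\mathcal F$. By A3 with $u=1$, $2\rho h\in\mathcal F_0$. On the same event, convexity gives $f_1\in\mathcal F_0$.

2. *Separation.* The covariance decay and A1 give $\operatorname{Var}I_{f_0}(\theta^*)\le C\lambda^2/\bar u$. So with probability at least $0.95$, we have $|I_{f_0}(\theta^*)|\le b$, where $b=C\sigma\sqrt{\bar v/n}$. Also $I_{f_1}(\theta^*)=I_{f_0}(\theta^*)+\rho$.

3. *Indistinguishability.* For a design as in Lemma 7, the values of $f_1$ at the sample points are those of $\lambda(Z+\rho g/\lambda)$. By the Cameron–Martin formula and Pinsker's inequality, their law is within $C\rho\|g\|_{W^{M,2}}/\lambda\le0.05$ in total variation of the law under $f_0$. Averaging over designs, the two laws of the data are within $0.15$.

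Under $f_0$, the interval at $\theta^*$ is contained in $[-b-2w,\,b+2w]$ with probability at least $0.7$. Under $f_1$, this event therefore has probability at least $0.55$. Under $f_1$, the interval also contains a number no smaller than $\rho-b$ with probability at least $0.8$. The two events intersect, so $\rho\le2b+2w$.

By (12), $b\le Cw$. Hence $w\ge c\rho\gtrapprox\min\{\omega_0(1,v),\sigma\sqrt{v/n}\}$. This completes the proof of Theorem 1. ∎

## C Proofs for Section 5

### C.1 Proof of the Corollaries

For isotropic balls, A2 follows from Taylor's theorem, since the projections commute and are bounded in the supremum norm.

For a mixed ball, Taylor's theorem in $\theta$ gives $\|(1-P'_{k-1})f(\cdot,\theta)\|_{X^a}\le C2^{-kb}$. Local polynomial approximation in $x$ then gives the $L^2$ profile $u^{-a/d}v^{-b/p}$. The supremum-norm profile is the same in the Hölder case, and is larger by $u^{1/2}$ in the Sobolev case.

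In all cases A3 follows by interpolating between derivative bounds. In the Sobolev case, support in a cube of volume $1/u$ supplies the factor $u^{-1/2}$.

For any $\beta>0$ and $0<\sigma\le1$, equating the two terms in the minimum shows that
$$T^{-\beta}+\sup_{1\le v\le T}\min\{v^{-\beta},\sigma\sqrt{v/n}\}\asymp T^{-\beta}+(\sigma^2/n)^{\beta/(2\beta+1)}. \tag{13}$$

*Corollary 1.* For $T=n$, the suprema in (2) and (7) are attained at $v=n^{p/(d+p)}$ or $v=n$. This gives the stated exponent. For $\mathcal F_0=\mathcal F$ the exponent is $\min\{(s+d/2)/(d+p),\,s/p\}$. When $s>s_0$, the two agree exactly when
$$\frac{s+d/2}{d+p}\le\min\Big\{\frac{s_0+d}{d+p},\frac{s_0}p\Big\}.$$
This proves (i).

For (ii), note that $(v/n)\,\omega(n/v,v)\le\min\{\omega(1,v),\sigma\sqrt{v/n}\}$. Thus, up to logarithms, $W_{\rm ind}(\mathcal F,\mathcal F)$ equals (13) with $\beta=s/p$, while $W_{\rm ind}(\mathcal F,\mathcal F_0)$ is at least (13) with $\beta=s_0/p$ and the same $\sigma$. Since $\sigma^2/n\le1/T$, the ratio of these two expressions is at least a positive power of $T$ when $s>s_0$. ∎

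*Corollary 2.* The expressions in (2), (7) and the definition of $\sigma$ are powers of $v$, so their suprema occur at $v=1$ or $v=T$. This gives $H\asymp T^{-\beta}+n^{-\gamma}$, the formula for $W_{\rm seq}$, and $\sigma=\max\{n^{-\alpha},N^{-\alpha}T^{-b/p}\}$. The second term of $\sigma$ contributes at most $T^{-\beta}$ to (8). Applying (13) to the first gives $W_{\rm ind}$.

For $\mathcal F_0=\mathcal F$, the term $n^{-\gamma}$ is dominated by the last term. Comparing with this case gives the criterion for adaptation. ∎

### C.2 Proof of Theorem 2

We may assume that $n$ is large. Let $\omega_0$ and $\omega$ be the isotropic profiles of orders $s_0$ and $s$. Choose $k_0$ with $2^{k_0}\asymp n^{1/(d+p)}$, and put $\pi_k=(1+|k-k_0|)^{-2}$. Use (5) at the levels with $v_k\le n/\log^3n$, and take $\Gamma$ with $T=n$. Let $u_k$ now be the largest power of $2^d$ not exceeding $c\,n\pi_k/v_k$.

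For each $k$ and $\vartheta$, interpolate $g_{k,\vartheta}$ by polynomials of degree less than $m$ on $u_k$ cells. Let $r_{k,\vartheta}$ be the residual. By the first bound in (11), $\|r_{k,\vartheta}\|_\infty\le C\omega_0(u_k,v_k)$ on the $C^{s_0}$ ball. The same bound holds with $\omega$ on the $C^s$ ball.

Evaluate each residual at $u_k$ independent uniform points. Let $\hat\sigma_k$ be the largest absolute value seen at level $k$, and put $F_k(t)=\sum_\vartheta|\{x:|r_{k,\vartheta}(x)|>t\}|$. Then $\Pr(\hat\sigma_k\le t)\le e^{-u_kF_k(t)}$. The function $F_k$ is nonincreasing and right-continuous. So, with $\delta_k=\delta\pi_k/6$,
$$\Pr\big(F_k(\hat\sigma_k)>u_k^{-1}\log(1/\delta_k)\big)\le\delta_k,\qquad\sum_k\delta_k\le\delta/2 .$$

Clip each residual to $[-\hat\sigma_k,\hat\sigma_k]$, and estimate its integral against $p_\theta$ from $u_k$ new uniform points. For small $c$, the total cost is at most $n$. Outside the events just bounded, clipping changes each integral by at most $C\omega_0(u_k,v_k)u_k^{-1}\log(1/\delta_k)$. Hoeffding's inequality, a union bound over nodes and $\Gamma$, and Lemma 1 show that
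$$\hat R=C\sum_k\Big\{\hat\sigma_k\sqrt{\frac{\log n}{u_k}}+\frac{\omega_0(u_k,v_k)\log(1/\delta_k)}{u_k}\Big\}+C\Big(\frac{\log^3n}n\Big)^{s_0/p}$$
is an honest radius.

On the $C^s$ ball, $\hat\sigma_k\le C\omega(u_k,v_k)$ surely. Also $u_k\asymp2^{k_0d}2^{(k_0-k)p}\pi_k$. Bound each profile by its $u$-term for $k\le k_0$, and by its $v$-term for $k>k_0$. Since $s\ge s_0>p$, both summands then decay geometrically in $|k-k_0|$, up to polynomial factors. The final term of $\hat R$ is negligible because $s_0/p>(s_0+d)/(d+p)$. Therefore
$$\hat R\le C\,n^{-\frac{s+d/2}{d+p}}\sqrt{\log n}+C\,n^{-\frac{s_0+d}{d+p}},$$
and the first term dominates when $s\le s_0+d/2$. ∎
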